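# Multiplier-Free Distributed Smoothing Projection Neurodynamic Approaches for Constrained Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies nonsmooth convex optimization over a connected undirected network whose agents hold private closed convex sets. The problem is assumed solvable, but no constraint qualification, Lagrange multiplier, or exact penalty is assumed. In this generality the smoothing projection flows of Zhao, Liao, and He can fail to reach consensus. We give two replacements, both based on jointly convex smoothing. For Lipschitz costs, given bounds on the Lipschitz constants and on the initial distance to a solution, a flow with $O(\log t)$ layers per agent makes the objective excess and the disagreement both $O(1/t^2)$. The constants do not depend on how the sets intersect. Its discretization makes both $O(1/N)$ in $O(N)$ communication rounds, or in $O(N\log\log N)$ rounds with one layer at a time. For local costs with a known strong convexity modulus $\eta$, a one-layer flow always converges to the solution. If a multiplier exists, it attains every exponent below $\sqrt{2\eta}$, against $\sqrt\eta$ for the earlier flow at the same gain. The two-sided objective error is bounded through the perturbation function. For two agents, the resulting round complexities are optimal in order among deterministic zero-respecting methods in unrestricted dimension.**

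***Index Terms*—Communication lower bound, constraint qualification, distributed neurodynamic approach, nonsmooth optimization, smoothing.**

## I. Introduction

Agents in a network often have to minimize a sum of private costs over an intersection of private sets. Zhao, Liao, and He [1] treated this problem by two distributed smoothing projection neurodynamic approaches (DSPNAs), built on accelerated flows [2], [3]. DSPNA-N has the rate $O(1/t^2)$ for convex costs [1, Th. 2], and DSPNA-P has an exponential rate for strongly convex costs [1, Th. 5].

Both rates concern a penalized objective. They are transferred to the original problem by an exact penalty lemma [1, Lemma 5], whose proof compares the states with their mean. When the local sets differ, the mean may be infeasible and the lemma can fail. For two tangent disks, no finite penalty is exact (Section V).

Related fast rates avoid this issue by assuming a Lagrange multiplier, on which their constants depend. This is the case for the primal–dual flows of Zeng *et al.* [4] and Zhao *et al.* [5], for the recent $o(1/t^2)$ result of He *et al.* [6], and for the $O(1/N)$ communication bound of Lan *et al.* [7]. The distributed Nesterov flows of Ren *et al.* [8] treat smooth unconstrained costs.

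Less is known without a multiplier. Malitsky [9] obtained the constraint residual $o(N^{-1/2})$ for the primal–dual hybrid gradient method. Centralized level-set and bisection methods [10]–[12] find nearly feasible points with small objective excess, but they solve a logarithmic number of subproblems in succession.

Two difficulties arise.

1) The penalty needed for a given accuracy is unknown, and it may diverge as the accuracy improves.
2) A flow can be sped up artificially by raising its gains [13]. A meaningful improvement must not increase the order of the stiffness, and it should survive discretization.

The contributions are as follows.

1) For Lipschitz convex costs, with known Lipschitz and distance bounds, Theorem 2 gives objective excess and disagreement $O(1/t^2)$ with no condition on how the sets meet. Each layer has a smaller order of stiffness than DSPNA-N. Theorem 4 gives the corresponding rate $O(1/N)$. With one layer at a time, the overhead is $\log\log N$ rather than $\log N$.
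2) For strongly convex local costs, Theorem 3 gives convergence with an explicit bound and no multiplier. With a multiplier, it improves the exponent of [1, Th. 5] by any factor below $\sqrt2$ at equal gain.
3) Theorem 5 gives matching lower bounds for zero-respecting methods, for every concave bound on the perturbation function. Theorem 6 shows that, for merely convex costs, no method that is continuous in the data converges to a single solution on every problem.

Several tools are borrowed. Tying the smoothing and penalty parameters to the momentum is due to Tran-Dinh *et al.* [14], [15], and our discrete step is of Tseng's type [16]. The unconstrained exponent $\sqrt{2\eta}$ and its energy are due to Aujol *et al.* [17]; see also [18]. Our readout combines the discrepancy principle [19] with interpolation between two Lagrangian solutions, as in [20]. Bisection on a logarithmic grid appears in [21]. The lower bound uses chains of the kind found in [22] and [23].

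Section II collects preliminaries and Section III formulates the problem. Section IV contains the main results, Section V gives examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\mathrm{col}(x_1,\dots,x_m)$ is a stacked vector. A superscript $k$ on a vector indexes a layer. The symbol $\nabla$ denotes the gradient in the state variable.

## II. Preliminaries

### A. Projection Operator

Let $\Pi_\Omega$ be the projection onto a nonempty closed convex set $\Omega$. It is nonexpansive.

*Lemma 1 ([1, Lemmas 1 and 2]):* Fix $p\in\Omega$ and write $z=\Pi_\Omega(y)$. The function

$$\phi(y)=\tfrac12\|y-p\|^2-\tfrac12\|y-z\|^2=\tfrac12\|z-p\|^2+\langle y-z,z-p\rangle$$

is continuously differentiable, with $\nabla\phi(y)=z-p$ and $\phi(y)\ge\frac12\|z-p\|^2$.

### B. Smoothing Approximation

*Definition 1:* A *smoothing* of a convex $f:\mathbb R^n\to\mathbb R$, with constants $\kappa,\ell\ge0$, is a $C^1$ function $\hat f$ on $\mathbb R^n\times(0,1]$ such that:

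1) $\hat f$ is jointly convex in $(u,\mu)$;
2) $f(u)\le\hat f(u,\mu)\le f(u)+\kappa\mu$;
3) $\nabla\hat f(\cdot,\mu)$ is $(\ell/\mu)$-Lipschitz.

The Huber function in [1, eq. (8)] is a smoothing of $|\cdot|$, being the perspective of a convex function. Smoothings are preserved by nonnegative sums and affine substitutions. A convex function with Lipschitz gradient is its own smoothing. Every $l$-Lipschitz convex function has a smoothing, namely its Moreau envelope plus $l^2\mu/2$.

### C. Graph Theory

The $m\ge2$ agents communicate over a connected undirected graph with edge weights $a_{ij}=a_{ji}>0$. We scale the weights so that the Laplacian has norm at most one. The local rule $a_{ij}=1/(2\max\{d_i,d_j\})$, where $d_i$ is the degree, achieves this. Let $\lambda_2>0$ be the second smallest Laplacian eigenvalue, and let $\mathcal N_i$ be the neighbor set of agent $i$.

The *disagreement* of $x=\mathrm{col}(x_1,\dots,x_m)$ is the seminorm

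$$H(x)=\Big(\tfrac12\sum_i\sum_{j\in\mathcal N_i}a_{ij}\|x_i-x_j\|^2\Big)^{1/2}\le\|x\|.$$

It vanishes exactly when all $x_i$ are equal.

## III. Problem

### A. Distributed Problem Formulation

Put $F(x)=\sum_if_i(x_i)$ and $\Omega=\Omega_1\times\dots\times\Omega_m$. Minimizing $\sum_if_i$ over $\bigcap_i\Omega_i$ is equivalent to

$$\min F(x)\quad\text{s.t.}\quad x\in\Omega,\quad H(x)=0.\tag{1}$$

*Assumption 1:* The sets $\Omega_i\subset\mathbb R^n$ are closed and convex, and the solution set $S$ of (1) is nonempty.

*Assumption 2:* For a known $\eta\ge0$, each $f_i-\frac\eta2\|\cdot\|^2$ is convex and has a smoothing with constants $\kappa,\ell$. We write $\hat f_i$ for this smoothing plus $\frac\eta2\|\cdot\|^2$.

These two assumptions hold throughout. Fix $p\in S$, put $F^*=F(p)$, and let $\xi\in\Omega$ be the initial state. The generally convex case also uses the following assumption.

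*Assumption 3:* Here $\eta=0$. The agents know $\kappa$, $\ell$, and numbers $l,R>0$ such that each $f_i$ is $l$-Lipschitz on $\Omega_i$ and $\|\xi_i-p_i\|\le R$.

For bounded sets, any bound on their diameters can serve as $R$. We put

$$M=(\ell+3)R^2+2lR+\kappa.$$

### B. Reformulation by Perturbation

In place of an exact penalty we use the perturbation function and the penalty bias:

$$\pi(h)=F^*-\inf\{F(x):x\in\Omega,\ H(x)\le h\},\qquad \varepsilon(\mu)=\sup_{h\ge0}\Big\{\pi(h)-\frac{h^2}{2\mu}\Big\}.\tag{2}$$

Both are nondecreasing with values in $[0,\infty]$. The agents know neither.

*Lemma 2:*

1) For $s\ge1$, $\pi(sh)\le s\pi(h)$ and $\varepsilon(s\mu)\le s\varepsilon(\mu)$.
2) Let $S$ be bounded. Every sequence in $\Omega$ with $\limsup F\le F^*$ and $H\to0$ is bounded and has all its cluster points in $S$. Moreover, $\pi(h)\to0$ as $h\to0$.
3) If $\eta>0$, then $\varepsilon$ is finite and $\varepsilon(\mu)\to0$ as $\mu\to0$.

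*Proof:* 1) If $x\in\Omega$ and $H(x)\le sh$, then $x'=p+(x-p)/s$ satisfies $H(x')\le h$ and $F^*-F(x')\ge(F^*-F(x))/s$. This proves the first inequality. Substituting $h=sh'$ in (2) gives the second.

2) The convex function $\max\{F-F^*,H\}$ on $\Omega$ has minimum $0$ and minimizer set $S$. Since $S$ is nonempty and bounded, all its sublevel sets are bounded [24, Cor. 8.7.1]. Continuity gives the first claim. Applying that claim to near-minimizers in (2) gives the second.

3) Now $S$ is a singleton and $F$ is bounded below. Thus $\pi$ is bounded and tends to zero at zero, which gives the claim. ∎

If (1) has a Lagrange multiplier or a finite exact penalty, then $\pi(h)\le Ah$ for some $A$, and so $\varepsilon(\mu)\le A^2\mu/2$. We call this the *regular case*.

### C. Smoothing Approximation Reformulation

For a weight $w\in[0,1]$ and $\mu\in(0,1]$, define

$$G_w(x,\mu)=w\sum_i\hat f_i(x_i,\mu)+\frac{H(x)^2}{2\mu},\qquad \tilde G_w=G_w-\frac{w\eta}2\|x\|^2.$$

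Agent $i$ can evaluate its block of the gradient,

$$\nabla_iG_w=w\nabla\hat f_i(x_i,\mu)+\frac1\mu\sum_{j\in\mathcal N_i}a_{ij}(x_i-x_j).$$

The function $\tilde G_w$ is jointly convex, and $\nabla\tilde G_w(\cdot,\mu)$ is $(\Lambda/\mu)$-Lipschitz with $\Lambda=\ell+1$.

*Lemma 3:* The affine tangent $T$ of $\tilde G_w$ at any $(x,\mu)$ satisfies $T(p,0)\le wF^*-\frac{w\eta}2\|p\|^2$. Equivalently,

$$G_w+\langle\nabla G_w,p-x\rangle-\mu\,\partial_\mu G_w\le wF^*-\frac{w\eta}2\|x-p\|^2.\tag{3}$$

*Proof:* Joint convexity gives $T(p,\mu')\le\tilde G_w(p,\mu')$. Use $H(p)=0$ and let $\mu'\to0$. ∎

## IV. Main Results

### A. Approach for Nonsmooth Generally Convex Objective Functions

For $k=0,1,\dots$ and $t\ge1$, let $w_k(t)=0$ if $t<2^k$, and $w_k(t)=4^{-k}$ otherwise. Layer $k$ of agent $i$ follows

$$\begin{cases}\dot x_i^k=\dfrac2t\big(\Pi_{\Omega_i}(y_i^k)-x_i^k\big),\\[2mm] \dot y_i^k=-\dfrac t2\,\nabla_iG_{w_k(t)}(x^k,t^{-2}),\end{cases}\qquad x_i^k(1)=y_i^k(1)=\xi_i.\tag{4}$$

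All layers with $2^k\ge t$ coincide at time $t$. Hence only $\lceil\log_2t\rceil+1$ layers are stored and exchanged.

*Theorem 1:* Each layer of (4) has a unique global absolutely continuous solution. The point $x^k(t)$ lies in the closed convex hull of $\{\Pi_\Omega(y^k(s)):1\le s\le t\}$, and hence in $\Omega$.

*Proof:* The vector field is piecewise continuous in $t$. It is globally Lipschitz in the state, uniformly on compact time intervals. This gives existence and uniqueness. Moreover,

$$x^k(t)=t^{-2}\xi+t^{-2}\int_1^t2s\,\Pi_\Omega(y^k(s))\,ds,$$

and the weights have total mass one. ∎

A layer with a large weight may disagree too much, and a layer with a small weight may have a poor objective value. The output therefore mixes the layers. Put

$$\theta(q)=\frac4{3+\max\{q,1\}},\qquad\sigma(q)=\min\{1,\max\{0,q-1\}\}.$$

Given vectors $x^0,\dots,x^K$ and numbers $q_0,\dots,q_{K-1}$, set $o^0=x^0$ and

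$$b^k=\theta(q_k)x^k+(1-\theta(q_k))x^{k+1},\qquad o^{k+1}=(1-\sigma(q_k))o^k+\sigma(q_k)b^k\tag{5}$$

for $0\le k<K$. We call $o^K$ their *mixture*.

*Lemma 4:* Fix $\mu>0$ and put

$$e(x)=\frac{F(x)-F^*}{mM\mu},\qquad g(x)=\frac{H(x)^2}{2mM\mu^2},\qquad g_k=g(x^k).$$

Suppose that $x^0,\dots,x^K\in\Omega$ satisfy

$$4^{-k}e(x^k)+g_k\le1\quad(0\le k\le K),\qquad g_K\le1.\tag{6}$$

Take $q_k=g_k$ in (5). If $k<K$ and $g_k\ge1$, then $e(b^k)\le0$ and $g(b^k)\le4+g_{k+1}$. Furthermore,

$$F(o^K)-F^*\le mM\mu,\qquad H(o^K)\le\sqrt{12mM}\,\mu.\tag{7}$$

*Proof:* Let $g_k\ge1$ and $\theta=4/(3+g_k)$. By (6), $e(x^{k+1})\le4^{k+1}$. Convexity gives

$$4^{-k}e(b^k)\le\theta(1-g_k)+4(1-\theta)=0,\qquad g(b^k)\le\theta g_k+g_{k+1}\le4+g_{k+1}.$$

The mixture is a convex combination of $x^0$ and the points $b^k$. Their respective weights are

$$\prod_{j<K}(1-\sigma(g_j))\qquad\text{and}\qquad\sigma(g_k)\prod_{k<j<K}(1-\sigma(g_j)).$$

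Recall that $g_K\le1$. Thus $x^0$ has positive weight only if $g_0<2$, and $b^k$ has positive weight only if $g_k>1$ and $g_{k+1}<2$. Since $e(x^0)\le1$, every point of positive weight has $e\le1$ and $g\le6$. Convexity gives (7). ∎

The numbers $g_k$ are network averages, so the agents can estimate them by linear consensus. At each integer time $\nu\ge1$, agent $i$ stores $x_i^k(\nu)$ for $k\le K=\lceil\log_2\nu\rceil$. On $[\nu,\nu+1]$ it runs

$$\dot q_{ik}=-\nu\sum_{j\in\mathcal N_i}a_{ij}(q_{ik}-q_{jk}),\qquad q_{ik}(\nu)=\frac{\nu^4}{4M}\sum_{j\in\mathcal N_i}a_{ij}\|x_i^k(\nu)-x_j^k(\nu)\|^2.\tag{8}$$

Its output $o_i(t)\in\Omega_i$ on $[\nu+1,\nu+2)$ is the mixture of its stored vectors, formed with its own terminal values $q_{ik}$.

*Theorem 2:* Let Assumptions 1–3 hold. There is a time $t_0$, depending only on $m,\lambda_2,l,R,\kappa,\ell$, such that for all $t\ge t_0$,

$$H(o(t))\le\frac{4\sqrt{mM}}{t^2},\qquad-\pi\Big(\frac{4\sqrt{mM}}{t^2}\Big)\le F(o(t))-F^*\le\frac{2mM}{t^2}.\tag{9}$$

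If $S$ is bounded, then $F(o(t))\to F^*$ and $\operatorname{dist}(o(t),S)\to0$.

*Proof:* *Energy.* Fix a layer, drop its index, and write $z=\Pi_\Omega(y)$ and $\mu=t^{-2}$. Define

$$V_w=t^2\big(G_w(x,\mu)-wF^*\big)+4\phi(y).$$

We have $\dot\mu=-2\mu/t$. While the layer has weight $w$, Lemma 1 and (3) give

$$\dot V_w=2t\big(G_w-wF^*+\langle\nabla G_w,p-x\rangle-\mu\,\partial_\mu G_w\big)\le0.\tag{10}$$

For $t\le2^k$, apply (10) with $w=0$. Since $H(\xi)\le\|\xi-p\|\le\sqrt mR$, we get

$$\tfrac12t^4H(x)^2+2\|z-p\|^2\le V_0(t)\le\tfrac52mR^2.\tag{11}$$

By Theorem 1, $\|x-p\|\le2\sqrt mR$, so $F(x)-F^*\le2mlR$. As $4^{-k}t^2\le1$ on this interval,

$$V_{4^{-k}}(t)\le V_0(t)+m(2lR+\kappa)\le mM.$$

After time $2^k$, (10) applies with $w=4^{-k}$. Therefore, for every $k$ and every $t\ge1$,

$$4^{-k}t^2\big(F(x^k)-F^*\big)+\tfrac12t^4H(x^k)^2+2\|z^k-p\|^2\le mM.\tag{12}$$

By (11) and (12), the samples at time $\nu$ satisfy (6) with $\mu=\nu^{-2}$. Their mixture $\bar o$, formed with the exact numbers $g_k$, thus satisfies (7).

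*Readout error.* In this paragraph, $C$ depends only on the parameters listed in the theorem. Let $Z=\max_{1\le s\le\nu}\|z^k(s)-p\|$. Theorem 1 and (12) give

$$2Z^2\le mM+\nu^2\sqrt m\,lZ.$$

Hence $\|x^k(\nu)-p\|\le Z\le C\nu^2$ and $g_k\le C\nu^8$.

The initial values in (8) are nonnegative and have mean $g_k$. The terminal values therefore satisfy $|q_{ik}-g_k|\le mg_ke^{-\lambda_2\nu}$. The functions $\theta$ and $\sigma$ are 1-Lipschitz, and all vectors in (5) lie in the convex hull of the samples. Induction in (5) gives

$$\|o(t)-\bar o\|\le CK\nu^{10}e^{-\lambda_2\nu},\qquad\nu=\lfloor t\rfloor-1.$$

Both $F$ and $H$ are Lipschitz on $\Omega$, and $\sqrt{12}<4$. The upper bounds in (9) follow for $t\ge t_0$. The lower bound follows from the definition of $\pi$, and the last assertion follows from Lemma 2. ∎

*Remark 1:* In the regular case, (9) gives $|F(o(t))-F^*|=O(1/t^2)$. In fact layer $0$ alone then suffices, and it uses neither $l$ nor $R$. Inserting $F-F^*\ge-AH$ in (12) bounds both $t^2H(x^0)$ and $z^0$. This yields the rate, a bounded trajectory, and $\|\dot x^0\|=O(1/t)$, as in [1, Th. 2], with no penalty threshold. Outside the regular case, (12) gives only $H(x^0)=O(1/t)$ when $F$ is bounded below on $\Omega$. The mixture restores the order $1/t^2$.

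*Remark 2:* The force $\nabla G_w$ in (4) is $\Lambda t^2$-Lipschitz. In DSPNA-N its Lipschitz constant has order $1/\mu(t)$, where $\mu$ decreases and $\int^\infty t\mu\,dt<\infty$. That constant grows faster than $t^2$.

### B. Approach for Nonsmooth Strongly Convex Objective Functions

For $\eta>0$ one layer is enough. With $\beta>0$ and $t\ge0$, consider

$$\begin{cases}\dot x_i=\beta\big(\Pi_{\Omega_i}(y_i)-x_i\big),\\[1mm] \dot y_i=\dfrac\beta2\big(x_i+\Pi_{\Omega_i}(y_i)-2y_i\big)-\dfrac1\beta\nabla_iG_1(x,e^{-\beta t}),\end{cases}\qquad x_i(0)=y_i(0)=\xi_i.\tag{13}$$

The proof of Theorem 1, with exponential weights, gives a unique global solution with $x(t)\in\Omega$. Put $D=|G_1(\xi,1)-F^*|+\|\xi-p\|^2$.

*Lemma 5:* Let $0\le c<\eta/2$ and $B\ge0$. Suppose that $x\in\Omega$ satisfies

$$F(x)-F^*+\frac{H(x)^2}{2\mu}\le c\|x-p\|^2+B\mu.$$

Then, with $C$ depending only on $\eta$ and $c$,

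$$|F(x)-F^*|+\|x-p\|^2+\frac{H(x)^2}\mu\le C\big(B\mu+\varepsilon(\mu)\big).$$

*Proof:* Put $h=H(x)$, and choose $s\in(0,1)$ with $c'=\frac\eta2(1-s)-c>0$. The point $p+s(x-p)$ has value at least $F^*-\pi(h)$. Strong convexity therefore gives

$$F(x)-F^*\ge(c+c')\|x-p\|^2-\pi(h)/s.$$

By Lemma 2 and (2),

$$\frac{\pi(h)}s\le\frac2{s^2}\,\pi\Big(\frac{sh}2\Big)\le\frac{2\varepsilon(\mu)}{s^2}+\frac{h^2}{4\mu}.$$

Combining these with the hypothesis yields

$$c'\|x-p\|^2+\frac{h^2}{4\mu}\le B\mu+\frac{2\varepsilon(\mu)}{s^2}.$$

Finally, $-\varepsilon(\mu)-h^2/(2\mu)\le F(x)-F^*\le c\|x-p\|^2+B\mu$. ∎

*Theorem 3:* Let Assumptions 1 and 2 hold with $\eta>0$, and let $0<\beta<\sqrt{2\eta}$. There is a constant $C$, depending only on $\eta$ and $\beta$, such that (13) satisfies

$$|F(x(t))-F^*|+\|x(t)-p\|^2+e^{\beta t}H(x(t))^2\le C\big(De^{-\beta t}+\varepsilon(e^{-\beta t})\big).\tag{14}$$

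In particular, $x(t)\to p$. In the regular case, $|F(x)-F^*|$, $\|x-p\|^2$, and $H(x)$ are all $O(e^{-\beta t})$.

*Proof:* Write $\mu=e^{-\beta t}$, $G=G_1(x,\mu)$, $z=\Pi_\Omega(y)$, $X=x-p$, and $Z=z-p$. Define

$$E=G-F^*+\beta^2\big(\phi(y)-\tfrac14\|X\|^2\big).$$

Along (13),

$$\begin{aligned}\dot G&=\beta\langle\nabla G,Z-X\rangle-\beta\mu\,\partial_\mu G,\\ \beta^2\dot\phi&=-\beta\langle\nabla G,Z\rangle+\tfrac{\beta^3}2\langle Z,X-Z\rangle-\beta^3\langle Z,y-z\rangle,\\ \tfrac d{dt}\|X\|^2&=2\beta\langle X,Z-X\rangle.\end{aligned}$$

By Lemma 1, these identities give

$$\dot E=-\beta\big(\langle\nabla G,X\rangle+\mu\,\partial_\mu G\big)+\tfrac{\beta^3}2\|X\|^2-\beta^3\phi(y).$$

Now (3) yields

$$\dot E+\beta E\le-\tfrac\beta4(2\eta-\beta^2)\|X\|^2\le0.$$

Thus $E(t)\le(1+\beta^2)D\mu$. Since $\phi\ge0$ and $\hat f_i\ge f_i$, Lemma 5 applies with $c=\beta^2/4$ and gives (14). Convergence follows from Lemma 2. ∎

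*Remark 3:* In (13), the gain $\beta$ of the first equation and the gradient gain $1/\beta$ have product one. In DSPNA-P this product is $\beta^2/\eta$. At equal gain, [1, Th. 5] therefore has exponent $\sqrt\eta$.

### C. Discretization and Communication Rounds

Let either $\eta=0$ or $w=1$. Start from $x=z=\xi$ and $\mu=1$. A step with parameter $\gamma>0$ is

$$\begin{aligned}&\frac1{\mu^+}=\frac1\mu+\frac\gamma\Lambda,\qquad\tau=1-\frac{\mu^+}\mu,\qquad v=(1-\tau)x+\tau z,\\ &z^+=\Pi_\Omega\Big(\frac{\gamma z-\nabla\tilde G_w(v,\mu^+)}{\gamma+\eta}\Big),\qquad x^+=(1-\tau)x+\tau z^+.\end{aligned}\tag{15}$$

It costs each agent one gradient, one projection, and one exchange with its neighbors. In this subsection the numbers $g_k$ are summed exactly along a spanning tree, which takes at most $2m$ rounds.

*Theorem 4:* Let $N\ge1$ and $K=\lceil\log_4(N+1)\rceil$.

1) Under Assumptions 1–3, let layer $k\le K$ take $N$ steps with $\gamma=\Lambda$. Use $w=4^{-k}$ for $k<K$ and $w=0$ for $k=K$. The mixture $o$ is available after $N+2m$ rounds and satisfies

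$$H(o)\le\frac{\sqrt{12mM}}N,\qquad-\pi\Big(\frac{\sqrt{12mM}}N\Big)\le F(o)-F^*\le\frac{mM}N.\tag{16}$$

2) Under the same assumptions, a point satisfying (16) can be found by running at most $2+\lceil\log_2K\rceil$ of these layers one after another.

3) Under Assumptions 1 and 2 with $\eta>0$, take $w=1$ and $\gamma_j=\eta j/3$ in step $j$. After $N$ steps,

$$|F(x)-F^*|+\|x-p\|^2\le C\big(DN^{-2}+\varepsilon(N^{-2})\big),$$

where $C$ depends only on $\eta$ and $\ell$.

*Proof:* Let $T$ be the tangent of $\tilde G_w$ at $(v,\mu^+)$. We have $\Lambda\tau/\mu^+=\gamma$ and $(x^+,\mu^+)=(1-\tau)(x,\mu)+\tau(z^+,0)$. The descent lemma and convexity give

$$G_w(x^+,\mu^+)\le(1-\tau)G_w(x,\mu)+\tau\Big[T(z^+,0)+\frac\eta2\|z^+\|^2+\frac\gamma2\|z^+-z\|^2\Big].$$

The point $z^+$ minimizes the bracket over $\Omega$, and the bracket is $(\gamma+\eta)$-strongly convex. Compare it with its value at $p$ and use Lemma 3. With $\Delta=G_w(x,\mu)-wF^*$, division by $\mu^+$ gives

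$$\frac{\Delta^+}{\mu^+}+\frac{\gamma(\gamma+\eta)}{2\Lambda}\|z^+-p\|^2\le\frac\Delta\mu+\frac{\gamma^2}{2\Lambda}\|z-p\|^2.\tag{17}$$

1) After $N$ steps, $\mu=1/(N+1)$. Initially the right side of (17) is at most $wm(lR+\kappa)+\Lambda mR^2\le mM$. Telescoping proves (6) for $k<K$.

For $w=0$, every step satisfies

$$\frac{H(x)^2}{2\mu^2}+\frac\Lambda2\|z-p\|^2\le\Lambda mR^2.$$

Since $x$ is an average of the points $z$, this gives $F(x)-F^*\le2mlR$. As $4^{-K}\le1/(N+1)$, both conditions in (6) hold for $k=K$. Lemma 4 gives (16).

2) If $g_0\le1$, output $x^0$. Otherwise bisect $\{0,\dots,K\}$, keeping a lower index with $g>1$ and an upper index with $g\le1$. No monotonicity of $g_k$ is needed. The search ends with $g_k>1\ge g_{k+1}$. Lemma 4 gives $e(b^k)\le0$ and $g(b^k)\le5$, so $b^k$ satisfies (16).

3) We have $\gamma_{j+1}^2\le\gamma_j(\gamma_j+\eta)$, so (17) telescopes. After $N$ steps, $\Delta\le CD\mu$ and $1/\mu=1+\eta N(N+1)/(6\Lambda)$. Apply Lemma 5 with $c=0$, and then Lemma 2. ∎

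### D. Lower Bounds

Consider two agents with $a_{12}=1/2$, so that $H(u,v)=\|u-v\|/\sqrt2$. Between rounds, each agent may query its own $f_i$, $\nabla f_i$, and $\Pi_{\Omega_i}$ any finite number of times. Messages may have any size, and the output lies in $\Omega$.

A deterministic method is *zero-respecting* if each agent's queries and output use only coordinates that were nonzero in a vector answer available to it. The available answers are its own and those obtained by the other agent before the latest round. This is a version of the span condition in [22] and [23]. The methods of Theorem 4 satisfy it when $\xi=\Pi_\Omega(0)$.

Let $\omega$ be continuous, concave, and nondecreasing on $[0,\infty)$, with $\omega(0)=0<\omega(1)\le1$. Define $\varepsilon_\omega$ by (2) with $\omega$ in place of $\pi$.

*Theorem 5:* Fix a deterministic zero-respecting method with $N\ge1$ rounds and output $o$. Each of the following holds on some two-agent problem in $\mathbb R^{N+4}$ with polyhedral sets and a minimizer of norm at most one.

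1) The costs are linear and 1-Lipschitz, and either $F(o)-F^*\ge1/2$ or $H(o)\ge1/(16N)$.
2) The costs are as in 1), $\pi\le\omega$, and $|F(o)-F^*|\ge\omega(1/N)/16$.
3) The costs are as in 1) plus $\frac12\|\cdot\|^2$, $\pi\le\omega$, and $|F(o)-F^*|\ge c\,\varepsilon_\omega(N^{-2})$ for an absolute constant $c>0$.

*Proof:* *Construction.* Let $J=N+3$, $0<\rho\le r\le1$, and $h_0=r/(2J)$. For $u=(u_0,\dots,u_J)$, define the links

$$\text{link }0:\ u_0\ge\rho\max\{0,1-\sqrt J\,u_1/r\},\qquad\text{link }k:\ u_k=u_{k+1}\quad(1\le k<J).$$

In problem I, $\Omega_1$ imposes the even links and $\Omega_2$ imposes the odd links. Problem II replaces link $J-1$ by $u_{J-1}=u_J=0$. Both problems have

$$f_1(u)=u_0+\tfrac\eta2\|u\|^2,\qquad f_2(v)=\tfrac\eta2\|v\|^2,\qquad\eta\in\{0,1\}.$$

When $\eta=1$ we take $\rho=2r^2$. In all cases $F\ge0$ on $\Omega$. The point $(0,r/\sqrt J,\dots,r/\sqrt J)$ is feasible in I, and $(\rho,0,\dots,0)$ solves II. Hence

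$$F^*_{\rm I}\le\eta r^2,\qquad F^*_{\rm II}=\rho+\eta\rho^2,\tag{18}$$

and each problem has a minimizer of norm at most $r$.

*The outputs coincide.* The links of one agent act on disjoint pairs of coordinates. Before the first round, only coordinates $0$ and $1$ can be nonzero. If all supports lie in $\{0,\dots,k\}$ at a round, they lie in $\{0,\dots,k+1\}$ until the next one. Thus coordinates $J-1$ and $J$ vanish in every query and in the output. The two problems give identical answers to such queries, so $o$ and $F(o)$ are the same for both.

*The perturbation function.* We claim that both problems satisfy

$$\pi(h)\le(1+14\eta)\,\rho\min\{1,h/h_0\}.\tag{19}$$

For $h\ge h_0$, this follows from $\pi\le F^*$ and (18). Now let $s=h/h_0\le1$, and let $(u,v)\in\Omega$ satisfy $H(u,v)\le h$ and $F(u,v)\le F^*$. Then $\|u-v\|\le sr/J$. By the links, any two of the numbers $u_k,v_k$ with $k\ge1$ differ by at most

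$$\sum_{k=1}^J|u_k-v_k|\le\frac{sr}{\sqrt J}.$$

In I, put $\tilde u=(u_0,u_1,\dots,u_1)$. In II, one of these numbers is zero, so $u_0\ge\rho(1-s)$; put $\tilde u=(u_0+\rho s,0,\dots,0)$. In either case $\tilde u\in\Omega_1\cap\Omega_2$, and $\tilde u$ is within $3sr$ of both $u$ and $v$.

Passing from $(u,v)$ to $(\tilde u,\tilde u)$ raises the linear cost by at most $\rho s$. If $\eta=1$, then $F(u,v)\le4r^2$, so $\|u\|,\|v\|\le3r$. Each quadratic term then rises by at most $9sr^2+\frac92s^2r^2\le7\rho s$. This proves (19).

*Conclusions.* 1) Take $\eta=0$ and $\rho=r=1$. The output lies in the set $\Omega$ of problem II. If $H(o)\le h_0/2$, then (18) and (19) give $F(o)\ge1/2$, whereas $F_{\rm I}^*=0$. Finally, $h_0/2\ge1/(16N)$.

2) Take $\eta=0$, $r=1$, and $\rho=\omega(h_0)$. Concavity and (19) give $\pi\le\omega$. By (18), the error on one of the two problems is at least $\rho/2\ge\omega(1/N)/16$.

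3) Take $\eta=1$. Choose $h_0\in(0,1)$ with $\omega(h_0)=120J^2h_0^2$, and put $r=2Jh_0$. Then $15\rho=30r^2=\omega(h_0)\le1$, so $\rho\le r\le1$, and (19) gives $\pi\le\omega$. By (18), the error on one of the two problems is at least $\rho/4=\omega(h_0)/60$.

For $h\ge h_0$, concavity gives $\omega(h)\le120J^2h^2$. Hence $\varepsilon_\omega(1/(240J^2))\le\omega(h_0)$. The scaling inequality of Lemma 2 also holds for $\varepsilon_\omega$, and $J\le4N$. Therefore $\varepsilon_\omega(N^{-2})\le3840\,\omega(h_0)$. ∎

*Remark 4:* On these problems $m=2$, $\kappa=\ell=0$, and $D$ is bounded by an absolute constant. In the linear case one can take $l=R=1$. Also $\omega(1/N)\ge\omega(1)/N$ and $\varepsilon_\omega(N^{-2})\ge\omega(1)^2/(2N^2)$. Theorem 4 therefore matches all three lower bounds in order, without knowing $\omega$. For $\omega(h)=h^\vartheta$ with $0<\vartheta\le1$, the optimal two-sided errors are $N^{-\vartheta}$ for convex costs and $N^{-2\vartheta/(2-\vartheta)}$ for strongly convex costs.

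The last result shows that approach to $S$ in Theorem 2 cannot be strengthened to convergence to a point.

*Theorem 6:* Consider a deterministic method for two agents with compact convex sets in $\mathbb R^3$ and linear costs. Suppose that its output at each fixed time is continuous in $\Omega_1$ for the Hausdorff distance, the other data being fixed. Suppose also that the output approaches $S$ on every feasible polyhedral problem. Then the output fails to converge on some feasible problem.

*Proof:* Use coordinates $(a,b,c)$, the costs $f_1=f_2=b$, and $Q=[-1,1]\times[-2,2]$. For a continuous convex $\psi:Q\to[0,1]$, put

$$\Omega_1=\{(a,b,c):(a,b)\in Q,\ \psi(a,b)\le c\le1\},\qquad\Omega_2=Q\times\{0\}.$$

For $k\ge1$, let $L_k(a)=-4^{-k}(2+(-1)^ka)$. These functions increase with $k$ on $[-1,1]$. For numbers $\delta_j>0$, set

$$\psi_k=\sum_{j\le k}\delta_j\max\{0,L_j(a)-b\}.$$

The problem given by $\psi_k$ is polyhedral. Its feasible points are those of $\Omega_2$ with $b\ge L_k(a)$, so its unique solution has $a=(-1)^k$.

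Choose the $\delta_j$ inductively. Given $\psi_k$, pick $t_k\ge k$ at which the $a$-coordinate of agent 1 is within $1/4$ of $(-1)^k$. By continuity, there is $\zeta_k>0$ such that it is within $1/2$ whenever $\|\psi-\psi_k\|_\infty\le\zeta_k$. Require

$$2\delta_j\le2^{-j}\min\{1,\zeta_1,\dots,\zeta_{j-1}\}.$$

The uniform limit $\psi$ of the $\psi_k$ is admissible and satisfies all these proximity bounds. Its problem is feasible, and its output alternates between $a\ge1/2$ and $a\le-1/2$ at the times $t_k$. ∎

## V. Examples

The examples are analytical; no simulations are reported.

*Example 1:* Let $\Omega_1$ and $\Omega_2$ be the unit disks centered at $(0,1)$ and $(0,-1)$. Take $a_{12}=1/2$ and $f_1(a,b)=f_2(a,b)=a$. The origin is the only feasible point, so $F^*=0$.

For $0<s\le1$, the states $(-s,s^2)$ and $(-s,-s^2)$ lie in the respective disks. With any penalty parameter $\Upsilon$, the penalized objective of [1] takes the value $-2s+2\Upsilon s^2$ there, which is negative for small $s$. Hence no minimizer of that objective is a consensus point, and a flow that minimizes it does not reach consensus.

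For arbitrary states $(a_i,b_i)\in\Omega_i$,

$$a_1^2+a_2^2\le2(b_1-b_2)\le2\sqrt2\,H.$$

Thus $\pi(h)\le3\sqrt h$. Theorem 2 gives $H(o(t))=O(1/t^2)$ and $|F(o(t))-F^*|=O(1/t)$.

*Example 2:* Add $\frac\eta2\|\cdot\|^2$ to both costs in Example 1. The same states show that no penalty is exact. We still have $\pi(h)\le3\sqrt h$, so $\varepsilon(\mu)=O(\mu^{1/3})$. Theorem 3 gives

$$|F(x(t))-F^*|+\|x(t)-p\|^2=O(e^{-\beta t/3}).$$

## VI. Conclusion

For Lipschitz convex costs with known Lipschitz and distance bounds, objective excess and disagreement of order $1/t^2$ can be obtained without an exact penalty or a multiplier. The price is a logarithmic number of layers or, in discrete time, a factor $\log\log N$ in rounds. For strongly convex local costs, one layer suffices. In both cases the perturbation function governs the two-sided objective error, and the resulting round complexities are optimal in order in the two-agent zero-respecting model. We have not determined whether the factor $\log\log N$ is necessary for methods that exchange one vector per round.
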